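\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip}

\title{The Exact Recovery Phase Transition in Two Layer ReLU Networks with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network that interpolates its data with the smallest weight norm can reproduce a narrow teacher exactly. Wang, Hua, Cand\`es and Pilanci proposed that, for $n$ Gaussian samples in dimension $d$, this happens at a sharp threshold. They placed it at $n=2d$ for a linear teacher and a student with a skip connection. For plain ReLU networks the existence of a threshold was left open, even with one teacher neuron. We prove that every fixed teacher with linearly independent neurons has a critical sample size $n_d=\Theta(d)$, with a transition window of width $o(d)$. The same holds for a linear teacher. The threshold is not at $2d$ in either basic example: it lies between $(1+c)d$ and $(4/3+o(1))d$ for a fixed linear teacher, and above $3d$ for a single neuron. The main step shows that the neurons of a nearly optimal student concentrate near subexponentially many directions.
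\end{abstract}

\section{Introduction}
Neural networks are usually trained with far more parameters than samples. Many networks then fit the training set, and the regularizer decides which one is returned. The most common regularizer is weight decay. For a two-layer ReLU network it is equivalent to an $l_1$ penalty on the sizes of the neurons \cite{NTS,Ba}, so it favors networks with few neurons.

This suggests a comparison with compressed sensing. There, $l_1$ minimization recovers a sparse vector exactly once the number of Gaussian measurements passes a critical value, and it fails just below that value \cite{DT,ALMT}. The corresponding question for networks is the following. If the labels come from a narrow teacher and the student may have any width, does the probability that weight decay returns the teacher jump from zero to one at a critical sample size?

The conic geometry of \cite{ALMT} does not answer this question. It requires a rotation invariant measurement operator. Here a sample $x$ measures the neuron $u$ through the nonlinear quantity $\max(0,u\cdot x)$, and there is a continuum of strongly correlated neurons.

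\subsection{Known forms of exact recovery}
The closest work is that of Wang, Hua, Cand\`es and Pilanci \cite{WHCP}, which builds on the convex formulation of \cite{PE}. For a linear teacher and a student with a skip connection, they report success when $n>2d$ and failure when $n<2d$. The obstruction is that for $n<2d$ the samples typically lie in a common half space \cite{Co}. If the teacher is the normal of that half space, one ReLU neuron reproduces its labels at the same cost. Such a teacher depends on the data, so this does not locate the transition for a teacher fixed in advance. They also obtain recovery of one neuron at $n>2d$ for networks with a normalization layer. For plain ReLU networks, they give a deterministic sufficient condition and a result for one neuron as $n\to\infty$.

Akiyama and Suzuki \cite{AS} recover teachers with orthogonal neurons and positive output weights from polynomially many samples. Sparsity, uniqueness and stability of the minimizers on a given data set are studied in \cite{DB,DBC}. These works do not give a threshold.

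For random satisfiability \cite{Fr} and Ising perceptrons \cite{NS}, sharpness has been proved around a critical sequence without computing that sequence. Our main theorem has this form.

\subsection{Our contribution}
We prove the following for students of unrestricted width.
\begin{itemize}
\item Every fixed ReLU teacher with linearly independent neurons has a sharp threshold $n_d=\Theta(d)$, whatever the angles between the neurons and the signs of the output weights. With $n_d+\varepsilon d$ samples it is the unique minimizer, and with $n_d-\varepsilon d$ samples it is not a minimizer. The same holds for a linear teacher (Theorem \ref{main}).
\item For a linear teacher, $(1+c)d\le n_d\le(4/3+o(1))d$. Thus recovery succeeds well inside the range $n<2d$ (Theorems \ref{linear} and \ref{location}).
\item For a single neuron, $n_d>3d$ (Theorem \ref{location}).
\end{itemize}
We do not prove that $n_d/d$ converges.

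To prove sharpness, we perturb the data in a way that preserves both their Gaussian law and their column space. The perturbation changes the cost of a student but not the labels it can fit. If a nearly optimal student had its neurons spread over exponentially many directions, some selection of them would become too cheap. The remaining students form a family so small that $\varepsilon d$ fresh samples rule out all the wrong ones. Bounding a set of near optimizers by adding independent noise is an idea from the theory of Gaussian fields, see for example \cite{DEZ}. We also use Maurey's sampling argument \cite{Pi} and standard tools from \cite{LT,BLM,Ve}.

\section{Two layer ReLU network with weight decay}
\subsection{Student model}
Let $\sigma(a)=\max(0,a)$. A student and its norm are
\[
f(x)=w_0\cdot x+\sum_l\theta_lm_l\,\sigma(u_l\cdot x),\qquad N(f)=|w_0|+\sum_lm_l .
\]
The sum has any finite number of terms, $\theta_l=\pm1$, $m_l>0$ and $|u_l|=1$. After the two layers are balanced by rescaling, $N(f)$ is half the sum of the squared weights. Minimizing $N$ over interpolating students is therefore the minimum norm problem of \cite{WHCP}.

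\subsection{Teacher model and data}
The samples $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors and form the rows of $X$. The labels are $f^*(x_i)$. We consider two models.
\begin{itemize}
\item[(L)] The teacher is $f^*(x)=w_1\cdot x$, and the student may use the skip connection $w_0$. By scaling we take $|w_1|=1$. We put $k=1$, $s_1=1$ and $N^*=1$.
\item[(N)] The teacher is $f^*(x)=\sum_{j=1}^ka_j\sigma(w_j\cdot x)$, with $a_j\ne0$ and linearly independent unit vectors $w_j$. The student has $w_0=0$. We put $s_j=\operatorname{sgn}a_j$ and $N^*=\sum_j|a_j|$.
\end{itemize}
By rotation invariance, the $w_j$ lie in the first $k$ coordinates. We write $x=(z,\xi)$ with $z\in\R^k$, and $X=(Z,\Xi)$.

\subsection{Asymptotic setting and notation}
The teacher is fixed and $d\to\infty$. The phrase ``with high probability'' (w.h.p.) refers to this limit. Positive constants $c,C$ never depend on $d$. We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and the mass of a measure, and $\|\cdot\|$ for the operator norm. For a function $g$, the vector of its values on the samples is $g(X)$.

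In model (N), define the gates and the distance to the nearest kink by
\[
\pi(x)=(\one\{w_j\cdot x>0\})_{j\le k},\qquad \tau(x)=\min\big(1,\min_j|w_j\cdot x|\big).
\]
In model (L), let $\pi=\tau=1$. For $B=[b_1,\dots,b_k]\in\R^{d\times k}$, let
\[
T_B(x)=x^TB\pi(x),\qquad \ell(B)=\sum_js_j\,w_j\cdot b_j .
\]
These are the first order changes of the teacher's function and norm when its weights move.

\subsection{Optimality and recovery}
Let $\Opt_n$ be the event that no interpolating student has norm below $N^*$. Let $\Rec_n$ be the event that every interpolating student of norm at most $N^*$ is the teacher, up to permuting and splitting neurons. Then $\Rec_n\subset\Opt_n$, and both events increase with $n$.

We call $\lambda\in\R^n$ a \emph{certificate} if
\begin{equation}\label{cert}
|\lambda\cdot\sigma(Xu)|\le d|u|\ \text{ for all }u,\qquad \lambda\cdot T_B(X)=d\,\ell(B)\ \text{ for all }B .
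\end{equation}
On $\Opt_n$ a certificate exists almost surely. Indeed, the least cost of interpolation is a norm on the space of attainable label vectors. By the Hahn--Banach theorem there is $\lambda$ with $\lambda\cdot f(X)\le dN(f)$ for every student, with equality for the teacher. In model (L) this forces $X^T\lambda=dw_1$. In model (N) it forces $d|u|-s_j\lambda\cdot\sigma(Xu)$ to attain its minimum at $u=w_j$, where it is almost surely differentiable. Setting the gradient to zero gives the second condition.

\section{Recovery of a linear teacher}
\begin{theorem}\label{linear}
In model (L), if $n/d\to\alpha>4/3$, then $\PP(\Rec_n)\to1$.
\end{theorem}
\begin{proof}
We take the least squares vector $\lambda=dX(X^TX)^{-1}w_1$, as in \cite{WHCP}. Its direction is uniform on the sphere and $d^2/|\lambda|^2$ is $\chi^2_{n-d+1}$. Hence w.h.p.
\[
|\lambda|^2=\frac{(1+o(1))d}{\alpha-1},\quad \max_i|\lambda_i|\le\log d,\quad \max_i|x_i|^2=(1+o(1))d,\quad \|X\|\le C\sqrt d .
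\]
Since $\sigma(a)=(a+|a|)/2$, the function $p(u)=\lambda\cdot\sigma(Xu)/d$ satisfies
\[
2p(u)=w_1\cdot u+\frac1d\sum_i\lambda_i|x_i\cdot u| .
\]
Multiplying each $x_i$ by an independent sign $\epsilon_i$ preserves the law of $X$ and multiplies $\lambda_i$ by $\epsilon_i$. So the suprema of $2p$ and of $-2p$ on the unit sphere each have the law of
\[
F=\sup_{|u|=1}\Big(w_1\cdot u+\frac1d\sum_i\epsilon_i\lambda_i|x_i\cdot u|\Big).
\]
The contraction inequality \cite[Theorem 7]{MZ} states that, for $1$-Lipschitz functions $\psi_i$,
$\E\sup_u[g(u)+\sum_i\epsilon_i\psi_i(g_i(u))]\le\E\sup_u[g(u)+\sum_i\epsilon_ig_i(u)]$. It gives
\[
\E_\epsilon F\le\E_\epsilon\Big|w_1+\frac1d\sum_i\epsilon_i\lambda_ix_i\Big|
\le\Big(1+\frac1{d^2}\sum_i\lambda_i^2|x_i|^2\Big)^{1/2}\le\sqrt{\frac\alpha{\alpha-1}}+o(1).
\]
By the Efron--Stein inequality, $\operatorname{Var}_\epsilon F\le4\max_i\lambda_i^2\|X\|^2/d^2\to0$. Since $\alpha>4/3$, w.h.p. $|p|\le1-c$ on the unit sphere. Every interpolating student then satisfies
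\[
1=\lambda\cdot f(X)/d\le w_1\cdot w_0+(1-c)\sum_lm_l .
\]
If $N(f)\le1$, the student has no ReLU neurons and $w_0=w_1$.
\end{proof}

\section{The sharp threshold}
\subsection{Decomposition of a student}
In model (N), let $t_l$ be the smaller of $1$ and the distance from $u_l$ to $\{w_j:s_j=\theta_l\}$. In model (L), let $t_l=1$. Fix a cutoff $0<t\le t_*$, where the constant $t_*\le1/2$ is less than half the distance between any two $w_j$. A neuron is \emph{near} if $t_l\le t$, and it is then attached to a unique $j$. Put
\[
D=\sum_lm_lt_l^2,\qquad D_t=\sum_{t_l\le t}m_lt_l^2 .
\]
For $w_j\cdot x\neq0$ we have
\[
\sigma(u\cdot x)=\one\{w_j\cdot x>0\}\,u\cdot x+\rho_j(u,x),\qquad \rho_j(u,x)=|u\cdot x|\,\one\{(u\cdot x)(w_j\cdot x)<0\}.
\]
We apply this identity to the near neurons and collect the others in a positive measure $\mu$ on pairs $(\theta,u)$. This gives $f-f^*=h_{B,\mu}+r$, where
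\[
h_{B,\mu}(x)=T_B(x)+\int\theta\,\sigma(u\cdot x)\,d\mu,\qquad r(x)=\sum_j\sum_{l\text{ attached to }j}s_jm_l\,\rho_j(u_l,x).
\]
Here $b_j=s_j\sum_{l\text{ attached to }j}m_lu_l-a_jw_j$ in model (N), and $b_1=w_0-w_1$ in model (L). An attached neuron has $w_j\cdot u_l=1-t_l^2/2$, and in model (L) we have $|w_0|\ge w_1\cdot w_0$. Therefore
\begin{equation}\label{excess}
\ell(B)+|\mu|+D_t/2\le N(f)-N^* .
\end{equation}

We need four lemmas, which are proved in the supplementary material.

\begin{lemma}\label{pop}
There is $C_0$, depending only on the teacher, with the following property. If $N(f)\le N^*$ and $H=\E[\tau|f-f^*|]$, then for every cutoff $t$,
\[
D\le C_0H,\qquad \E[\tau|r|]\le C_0tH,\qquad |B|+|\mu|\le C_0H/t^2 .
\]
In particular, $H=0$ only if $f$ is the teacher up to permuting and splitting.
\end{lemma}

\begin{lemma}\label{small}
For every $\eta>0$ there is $t(\eta)>0$ such that, for any fixed $A$ and $d\le n\le Ad$, w.h.p.
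\[
\sum_{i\le n}|w_j\cdot x_i|\,\rho_j(u,x_i)\le\tfrac14\big(\sqrt d+\eta\sqrt n\big)^2|u-w_j|^2\quad\text{for all $j$ and }|u-w_j|\le t(\eta).
\]
\end{lemma}

\begin{lemma}\label{regular}
Let $d\le n\le Ad$, where $A$ is any constant in model (N) and $A=3/2$ in model (L). There is a constant $R$ such that w.h.p. every certificate satisfies $|\lambda|\le R\sqrt d$. In model (N) it also satisfies $s_j\lambda_i\le(2+o(1))|w_j\cdot x_i|$, uniformly in $i,j$.
\end{lemma}

\begin{lemma}\label{tangent}
Fix $A,p,\varepsilon>0$. If $n\le Ad$ and $\PP(\Opt_n)\ge p$, then $n\ge kd$. Moreover, for $n_1=n+2\lceil\varepsilon d\rceil$, w.h.p.
\[
\frac1{n_1}\sum_{i\le n_1}\tau(x_i)|T_B(x_i)|\ge c|B|\quad\text{for all }B .
\]
\end{lemma}

Suppose that recovery fails. Then some interpolating student has $N(f)\le N^*$ and $H>0$. Take $t\le1/(4C_0)$ and divide $B,\mu,r$ and the masses $m_l$ by $H$. With $h=h_{B,\mu}$ and $R_1=C_0/t^2$, we obtain
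\begin{equation}\label{comp}
\begin{gathered}
\ell(B)+|\mu|+D_t/2\le0,\qquad |B|+|\mu|\le R_1,\qquad D_t\le C_0,\\
\E[\tau|h|]\ge3/4,\qquad h(x_i)=-r(x_i)\ \text{ for every sample}.
\end{gathered}
\end{equation}
We call this a \emph{competitor}.

\step{A linear number of samples is enough}
Choose $\eta$ with $C_0\eta^2\le1/4$, a cutoff $t\le t(\eta)$, and $n=Ad$ with an integer $A\ge\eta^{-2}$. By Lemma \ref{small}, w.h.p. every competitor has $n^{-1}\sum_i\tau(x_i)|h(x_i)|\le\eta^2D_t\le1/4$. On the other hand, symmetrization and contraction give
\[
\E\sup_{|B|+|\mu|\le R_1}\Big(\E[\tau|h_{B,\mu}|]-\frac1n\sum_i\tau(x_i)|h_{B,\mu}(x_i)|\Big)\le CR_1\sqrt{d/n}.
\]
Indeed, after contracting $|\cdot|$ and then $\sigma$, only norms of vectors $n^{-1}\sum_i\epsilon_ig(x_i)x_i$ with $|g|\le1$ remain. A competitor makes this nonnegative supremum at least $1/2$. By Markov's inequality there is a constant $A_0$ such that
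\begin{equation}\label{finite}
\PP(\Rec_{A_0d})\ge3/4\quad\text{for all large }d .
\end{equation}

\subsection{From positive probability to high probability}
Fix $p,\varepsilon>0$. Let $n\le Ad$, with $A$ as in Lemma \ref{regular}, and put $n'=\lceil\varepsilon d\rceil$. We will show that, along any sequence of dimensions,
\begin{equation}\label{boost}
\PP(\Opt_n)\ge p\quad\Longrightarrow\quad\PP(\Rec_{n+3n'})\to1 .
\end{equation}
Assume the left side, so that $n\ge d$ by Lemma \ref{tangent}. In model (L), all constraints on $s_j\lambda_i$ below are omitted.

\step{Step 1. An approximate certificate with slack}
With probability at least $p-o(1)$ there is a certificate obeying the bounds of Lemma \ref{regular}. Hence we can fix deterministic matrices $Z_0\in\R^{n\times k}$ with two properties. First, the empirical law of their rows tends to $\mathcal N(0,I_k)$, weakly and with second moments. Second, the set $\mathcal G$ of those $\Xi$ for which $(Z_0,\Xi)$ has such a certificate has Gaussian measure at least $p/2$.

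Draw $n+n'$ samples. W.h.p. the rows of $Z_0$ can be matched to distinct vectors $z_i$ that have the same gates, with total squared distance $o(d)$. To see this, partition $\R^k$, up to null boundaries, into finitely many cells of positive measure on which $\pi$ is constant. Choose them of diameter at most $\eta$, except for cells that together carry at most $\eta$ of the Gaussian second moment. Since $(n+n')/n\ge1+\varepsilon/A$, each cell w.h.p. contains more vectors $z_i$ than rows of $Z_0$. Matching within cells costs $O(\eta d)$, and we let $\eta\to0$ slowly.

The matching does not use the $\xi_i$. By Gaussian isoperimetry, the matrix of matched $\xi_i$ is w.h.p. within Frobenius distance $d^{1/4}$ of $\mathcal G$. So the matched samples are within distance $o(\sqrt d)$ of a data set that has the same gates and has a certificate obeying Lemma \ref{regular}. Copy that certificate, with zeros on the unmatched samples. Then shrink its entries toward zero until $s_j\lambda_i\le2|w_j\cdot x_i|$, which moves it by $o(\sqrt d)$. Since $|\lambda|\le R\sqrt d$ and $\|X\|\le C\sqrt d$, condition (\ref{cert}) becomes
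\begin{equation}\label{approx}
\lambda\cdot h_{B,\mu}(X)/d\le\ell(B)+|\mu|+o(1)(|B|+|\mu|)
\end{equation}
for all $B$ and all finite positive measures $\mu$.

From now on $X=(Z,\Xi)$ holds the first $n_1=n+2n'$ samples. Split them into a fixed number $L$ of blocks of size at most $n'$. Apply the construction to the complement of each block and average the $L$ vectors. Every coordinate vanishes in at least one of them. With $\kappa=1-1/L$, the average satisfies (\ref{approx}) and lies in
\[
\Lambda=\big\{\lambda\in\R^{n_1}:\ |\lambda|\le R\sqrt d,\ \ s_j\lambda_i\le2\kappa|w_j\cdot x_i|\text{ for all }i,j\big\}.
\]
This set depends only on $Z$. Define the convex function
\[
J_X(B,\mu)=\ell(B)+|\mu|+\max_{\lambda\in\Lambda}\big(-\lambda\cdot h_{B,\mu}(X)/d\big).
\]
We have shown that, for a deterministic $\eta_d\to0$, w.h.p.
\begin{equation}\label{J}
J_X(B,\mu)\ge-\eta_d(|B|+|\mu|)\quad\text{for all }(B,\mu).
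\end{equation}

\step{Step 2. The near neurons are negligible}
By Lemma \ref{small} for all $n+3n'$ samples, we can fix the cutoff $t$ so that w.h.p.
\[
\sum_i|w_j\cdot x_i|\,\rho_j(u,x_i)\le\frac{d}{4\sqrt\kappa}\,|u-w_j|^2\quad\text{whenever }|u-w_j|\le t .
\]
This also fixes $R_1$. For a competitor and $\lambda\in\Lambda$, we get $-\lambda\cdot h(X)/d=\lambda\cdot r(X)/d\le\sqrt\kappa\,D_t/2$. By (\ref{comp}),
\[
J_X(B,\mu)\le-(1-\sqrt\kappa)D_t/2 .
\]
Hence every competitor lies in the compact convex set
\[
\mathcal K=\{(B,\mu):\ |B|+|\mu|\le R_1,\ J_X(B,\mu)\le0\},
\]
and (\ref{J}) gives $D_t\le C\eta_d$.

Write $\|g\|_{\rm pop}$, $\|g\|_{\rm old}$ and $\|g\|_{\rm new}$ for the mean of $\tau|g|$ under the Gaussian law, on the first $n_1$ samples and on the last $n'$ samples. As $h=-r$ on the samples, every competitor satisfies
\begin{equation}\label{three}
\|h\|_{\rm pop}\ge3/4,\qquad \|h\|_{\rm old}\le C\eta_d,\qquad \|h\|_{\rm new}\le C\eta_d .
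\end{equation}

\step{Step 3. Nearly optimal students use few directions}
Fix $\delta\in(0,1)$. We claim that w.h.p. every $(B,\mu)\in\mathcal K$ has the following property:
\begin{equation}\label{cover}
\text{at most $R_1e^{\delta d}$ balls of radius $\delta$ carry all but $\delta$ of the mass of $\mu$.}
\end{equation}
The balls refer to the direction $u$. Since $n_1\ge(1+\varepsilon)d$, we may assume that $\|X\|\le C\sqrt d$ and that the singular values of $\Xi$ are at least $c\sqrt d$.

\emph{The perturbation.} Let $G$ be an independent copy of $\Xi$, and let $W=(\Xi^T\Xi)^{-1}\Xi^TG$. For a small constant $\gamma>0$, put
\[
Y=\cos\gamma\;\Xi+\sin\gamma\;G,\quad Y_0=\Xi(\cos\gamma\;I+\sin\gamma\;W),\quad \Xi'=Y_0(Y_0^TY_0)^{-1/2}(Y^TY)^{1/2}.
\]
The law of $\Xi'$ is invariant under orthogonal transformations on the left, and $\Xi'^T\Xi'=Y^TY$ is Wishart. These two facts determine the law, so $\Xi'$ is standard Gaussian. Thus $X'=(Z,\Xi')$ has the law of $X$.

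The matrix $Y_0$ is the projection of $Y$ onto the column space of $\Xi$. Hence $\|Y^TY-Y_0^TY_0\|\le\gamma^2\|G\|^2$. When $\|G\|\le C\sqrt d$, we have $\|W\|\le C$ and $Y_0^TY_0\succeq cdI$. The matrix square root is Lipschitz on matrices bounded below, so
\[
\Xi'=\Xi S,\qquad \|S-I-\gamma W\|\le C\gamma^2 .
\]

Given a pair $(B,\nu)$, replace each direction $u=(\bar u,v)$, where $\bar u\in\R^k$, by $u'=(\bar u,S^{-1}v)$. Normalize $u'$ and multiply its mass by
\[
|u'|=1-\gamma\,v^TWv+O(\gamma^2).
\]
Apply the same linear map to the columns of $B$, and call the result $(B',\nu')$. We have $X'u'=Xu$, while the gates, $\ell$ and $\Lambda$ are unchanged. Therefore, for $|\nu|\le R_1$,
\begin{equation}\label{gain}
J_{X'}(B',\nu')\le J_X(B,\nu)-\gamma\int v^TWv\,d\nu+C\gamma^2 .
\end{equation}

\emph{Many nearly optimal selections.} Fix $X$, and suppose that $(B,\mu)\in\mathcal K$ violates (\ref{cover}). Repeatedly remove a ball of radius $\delta$ whose remaining mass exceeds $e^{-\delta d}$. This stops within $R_1e^{\delta d}$ steps. It leaves $\mu=\mu_1+\mu_2$, where $|\mu_2|>\delta$ and every ball of radius $\delta$ has $\mu_2$-mass at most $e^{-\delta d}$.

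For a large constant $K$, draw $K$ independent neurons $(\theta_a,u_a)$ from $\mu_2/|\mu_2|$. Let $\nu$ consist of $\mu_1$ and these neurons, each with mass $|\mu_2|/K$. Then
\[
\E|h_{B,\nu}(X)-h_{B,\mu}(X)|^2\le R_1^2\|X\|^2/K .
\]
So with probability at least $1/2$ the selection is \emph{good}, meaning that $J_X(B,\nu)\le C/\sqrt K$.

Associate with a selection the matrix $M=K^{-1}\sum_av_av_a^T$. Fix another selection with matrix $M'$, and let $\Pi$ project onto the kernel of $M'$. The unit vectors $u$ with $|\Pi v|\le\delta/2$ are covered by $(5/\delta)^{K+k}$ balls of radius $\delta$. For large $d$, one draw falls among them with probability at most $e^{-\delta d/2}$. Except with probability $2^Ke^{-\delta Kd/4}$, at least half of the draws avoid them, and then
\[
|M-M'|^2\ge|\Pi M\Pi|^2\ge\frac1{K^2}\sum_a|\Pi v_a|^4\ge\frac{\delta^4}{32K}.
\]
A maximal family of good selections whose matrices are $\delta^2/\sqrt{32K}$ apart therefore has at least $e^{\delta Kd/5}$ members.

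\emph{One selection becomes too cheap.} The Gaussian process $M\mapsto\langle W,M\rangle$ has variances $O(1/d)$, and its increments have standard deviation at least $c|M-M'|/\sqrt d$. By Sudakov's inequality, its expected maximum over the family is at least
\[
c\cdot\frac{\delta^2}{\sqrt{Kd}}\cdot\sqrt{\delta Kd}=c\,\delta^{5/2}.
\]
This bound does not depend on $K$. The contribution of $\mu_1$ to the integral in (\ref{gain}) is centered with variance $O(1/d)$. By Gaussian concentration, w.h.p. over $G$ some good selection has $\int v^TWv\,d\nu\ge c\delta^{7/2}$. For this selection,
\[
J_{X'}(B',\nu')\le C/\sqrt K-c\gamma\delta^{7/2}+C\gamma^2 .
\]
Choosing first $\gamma$ and then $K$ makes the right side a negative constant. Since $|B'|+|\nu'|\le2R_1$, the matrix $X'$ violates (\ref{J}). But $X'$ has the law of $X$, so this has probability $o(1)$. The claim follows.

\step{Step 4. Fresh samples remove all competitors}
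Condition on $X$, and assume (\ref{cover}), the conclusion of Lemma \ref{tangent} and $\|X\|\le C\sqrt d$. The value of $\delta$ is chosen below. Let $\mathcal K'$ be the set of pairs in $\mathcal K$ that satisfy the first two bounds in (\ref{three}). Let $\mathcal E$ be the event that some pair in $\mathcal K'$ has $\|h\|_{\rm new}<1/8$. It suffices to prove $\PP(\mathcal E\mid X)=o(1)$.

On $\mathcal E$, select the first such pair $(B,\mu)$ from a countable dense subset of $\mathcal K'$. Its conditional mean given $\mathcal E$ lies in $\mathcal K$ by convexity. Apply (\ref{cover}) to this mean. We obtain balls that depend only on $X$. By Markov's inequality, given $\mathcal E$, the selected $\mu$ has mass at most $2\delta$ outside them with probability at least $1/2$. Suppose that this occurs, and that the matrix of new samples has norm at most $C\sqrt d$, which fails with probability $o(1)$.

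Let $\mathcal F$ be the family of functions $g(x)=(R_1/K_0)\sum_{a\le K_0}\theta_a\sigma(u_a\cdot x)$, where each $u_a$ is zero or the center of a ball. It has at most $(2R_1e^{\delta d}+1)^{K_0}$ members. Discard the mass of $\mu$ outside the balls, move the rest to the centers, pad it with the zero neuron to total mass $R_1$, and sample $K_0$ neurons. Bounding the sum of the three mean squared errors shows that some $g\in\mathcal F$ is within
\[
\zeta=C(\delta+K_0^{-1/2})
\]
of $h_{0,\mu}$ in all three seminorms.

For $g\in\mathcal F$, let $B_g$ minimize $\|T_{B}+g\|_{\rm old}$ over $|B|\le R_1$, and put $h_g=T_{B_g}+g$. These functions depend only on $X$. For the selected pair and its $g$, we have $\|T_{B-B_g}\|_{\rm old}\le2\zeta+o(1)$. Lemma \ref{tangent} gives $|B-B_g|\le C\zeta+o(1)$. If $\zeta$ is small enough, it follows that
\begin{equation}\label{dev}
\|h_g\|_{\rm pop}\ge1/2,\qquad \|h_g\|_{\rm new}\le1/4 .
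\end{equation}

The mean of $n'$ independent copies of a variable $V\ge0$ falls below $\E V-a$ with probability at most $\exp(-n'a^2/(2\E V^2))$. Here $\E h_g^2\le CR_1^2$. So for each fixed $g$, (\ref{dev}) has probability at most $e^{-c_1d}$, with $c_1$ independent of $K_0$ and $\delta$. Choose $K_0$ large and then $\delta$ small, so that $\zeta$ is small enough and $K_0\delta<c_1/2$. A union bound over $\mathcal F$ gives $\frac12\PP(\mathcal E\mid X)=o(1)$. This proves (\ref{boost}), and we arrive at our main result.

\begin{theorem}\label{main}
Fix a teacher in model (L) or (N), and let $n_d=\min\{n:\PP(\Opt_n)\ge1/2\}$. Then $kd\le n_d\le A_0d$ for all large $d$, where $A_0$ depends only on the teacher. For every $\varepsilon>0$, the following hold with probability tending to one.
\begin{enumerate}
\item If $n\ge n_d+\varepsilon d$, the teacher is the unique minimum norm interpolant among students of all widths, up to permuting and splitting neurons.
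\item If $n\le n_d-\varepsilon d$, some interpolant has smaller norm than the teacher, and no minimum norm interpolant computes the function $f^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds on $n_d$ come from Lemma \ref{tangent} and (\ref{finite}). In model (L), Theorem \ref{linear} also gives $n_d\le3d/2$. So (\ref{boost}) applies to every $n\le n_d$, and we use it with $\varepsilon/4$ in place of $\varepsilon$.

Taking $n=n_d$ proves the first statement. For the second, suppose that $\PP(\Opt_n)\ge p>0$ along a subsequence with $n\le n_d-\varepsilon d$. Then (\ref{boost}) gives recovery w.h.p. at a sample size below $n_d$, contrary to the definition of $n_d$. Finally, by Lemma \ref{pop}, a student of norm below $N^*$ cannot compute $f^*$.
\end{proof}

\section{Location of the threshold for a linear teacher and a single neuron}
\begin{theorem}\label{location}
There is an absolute constant $c>0$ such that, for large $d$,
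\[
(1+c)d\le n_d\le(4/3+o(1))d\ \text{ in model (L)},\qquad n_d>3d\ \text{ in model (N) with }k=1 .
\]
\end{theorem}
\begin{proof}
In model (L), the upper bound is Theorem \ref{linear}. A certificate solves $X^T\lambda=dw_1$, so it is at least as long as the least squares vector. For $n=\lceil(1+c)d\rceil$ this gives $|\lambda|^2\ge(1-o(1))d/c$. When $c$ is small, this contradicts Lemma \ref{regular}.

For one neuron, take $n=3d$ and condition on the numbers $z_i=w_1\cdot x_i$. Keep only the samples with $z_i>0$, of which there are $(3/2+o(1))d$. By (\ref{cert}) and Lemma \ref{regular}, the restriction of a certificate to them satisfies $\Xi^T\lambda=0$ and w.h.p. lies in
\[
\mathcal S=\{\lambda:\ \lambda\cdot z=d,\ \ \lambda_i\le2.01z_i,\ \ |\lambda|\le R\sqrt d\}.
\]
For a compact set $\mathcal S$, the Gaussian min-max theorem \cite{Go,TOH} gives
\begin{equation}\label{gordon}
\PP\Big(\min_{\lambda\in\mathcal S}|\Xi^T\lambda|<1\Big)\le2\,\PP\Big(\min_{\lambda\in\mathcal S}\big(|\lambda||g'|-g\cdot\lambda\big)\le1\Big),
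\end{equation}
where $g$ and $g'$ are independent standard Gaussian vectors and $g'\in\R^{d-1}$.

Put $q_i=\sigma(g_i-z_i/\sqrt3)$. Integration in polar coordinates over the half plane $z_i>0$ gives
\[
\E q_ig_i=\frac13,\qquad \beta:=\E q_iz_i=\frac1\pi-\frac1{3\sqrt3}=0.1258\ldots,\qquad \E q_i^2=\frac13-\frac\beta{\sqrt3}.
\]
Hence $y=0.4z+g-q$ has $\E y_i^2=0.16+\frac23-(0.8+1/\sqrt3)\beta<0.654$. By the law of large numbers, w.h.p. $|y|^2\le0.99d\le|g'|^2$ and $2.01\,q\cdot z\le0.39d$. Since $q\ge0$, every $\lambda\in\mathcal S$ then satisfies
\[
g\cdot\lambda=y\cdot\lambda-0.4d+q\cdot\lambda\le|\lambda||g'|-0.01d .
\]
So the right side of (\ref{gordon}) tends to zero, and $\PP(\Opt_{3d})\to0$.
\end{proof}

In both examples, the freedom to use extra neurons costs a number of samples proportional to $d$. A linear student needs only $d$ samples. A student with one positive neuron needs only about $2d$, since $d$ positive labels determine its weights.

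\section{Conclusion}
Exact recovery by weight decay has a sharp threshold for a linear teacher and for every fixed ReLU teacher with linearly independent neurons. Optimality and uniqueness of the teacher appear within $o(d)$ samples of each other. The threshold is below $2d$ for a fixed linear teacher and above $3d$ for a single neuron.

Whether $n_d/d$ converges, and to what value, remains open. It would also be useful to find the true width of the transition window and to treat teachers with linearly dependent neurons.

\appendix
\section{Supplementary material}
\subsection{Proof of Lemma \ref{pop}}
\emph{A population certificate.} We first find a polynomial $\varphi(z)$ and $c\in(0,1/2]$, both independent of $d$, such that
\begin{equation}\label{phi}
\E[\varphi T_B]=\ell(B),\qquad \theta_l\,\E[\varphi\,\sigma(u_l\cdot x)]\le1-ct_l^2
\end{equation}
for every $B$ and every neuron. In model (L), take $\varphi=w_1\cdot x$.

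In model (N), choose $v\in\R^k$ with $|v|\le1/4$ and $s_jv\cdot w_j>0$ for all $j$. Let $\chi_j:\R^k\to[0,1]$ be smooth even functions, equal to one near $\pm w_j$, with sufficiently small disjoint supports. On the unit ball of $\R^k$, define
\[
P(q)=v\cdot q+\sum_j\chi_j(q)\operatorname{sgn}(w_j\cdot q)\,(s_jw_j-v)\cdot q .
\]
Near $w_j$ we have $P(q)=s_jw_j\cdot q$. On the two parts of the support of $\chi_j$, the value $P(q)$ is a convex combination of $v\cdot q$ with $s_jw_j\cdot q$ or with $s_j(|w_j\cdot q|-2|v\cdot q|)$. Hence $|P|<1$ except at the points $w_j$.

The sum over $j$ is smooth and even. Approximate it in $C^2$ by an even polynomial with the same values and gradients at the $w_j$, and call the resulting function $\tilde P$. For a unit vector $u=(\bar u,\cdot)$ we have $w_j\cdot\bar u=1-|u-w_j|^2/2$. So a close enough approximation gives $\theta_l\tilde P(\bar u_l)\le1-ct_l^2$.

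For a multi-index $a$ and a unit vector $u$, the Hermite polynomials satisfy $\E[\mathrm{He}_a(z)\sigma(u\cdot x)]=c_{|a|}\bar u^a$. The coefficient is nonzero in degree one and in every even degree. So some polynomial $\varphi$ has $\E[\varphi\,\sigma(u\cdot x)]=\tilde P(\bar u)$ on the unit sphere. The function $|u|-s_j\E[\varphi\,\sigma(u\cdot x)]$ is minimized at $w_j$. Differentiating there gives the first identity in (\ref{phi}).

\emph{Elementary estimates.} For a neuron attached to $j$, let $u^\perp$ be its component orthogonal to $w_j$. Then $|u^\perp|\le t_l$ and
\[
\rho_j(u_l,x)\le|u^\perp\cdot x|\,\one\{|w_j\cdot x|\le2|u^\perp\cdot x|\}.
\]
Integrating first over $w_j\cdot x$ gives $\E[|\varphi|\rho_j]\le Ct_l^2$ and $\E[\tau\rho_j]\le Ct_l^3$.

By linear independence, every gate pattern has positive probability. When only gate $j$ is open, $T_B(x)=b_j\cdot x$. Gaussian anticoncentration then gives $\E[\tau|T_B|]\ge c'|B|$ for some $c'>0$. Together with $|\mu|\le D/t^2$, these bounds give, for $h=h_{B,\mu}$,
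\begin{equation}\label{elem}
\E[\tau|r|]\le CtD,\qquad |B|+|\mu|+\|h\|_{L^2}\le C(H+D/t^2).
\end{equation}

\emph{The bound on $D$.} By (\ref{phi}) and (\ref{excess}),
\[
\E[\varphi h]\le\ell(B)+|\mu|-c(D-D_t)\le-cD .
\]
Let $\varphi_L=\varphi\one\{|\varphi|\le L\tau\}$ and $e_L=\|\varphi-\varphi_L\|_{L^2}$, so that $e_L\to0$ as $L\to\infty$. Substitute $h=f-f^*-r$ in $\E[\varphi_Lh]$, and split the near neurons at a level $t'<t$. This gives
\[
cD\le LH+C(D_t-D_{t'})+CLt'D+Ce_L(H+D/t^2).
\]
Given $t$, choose $L$ with $Ce_L/t^2\le c/4$, and then $t'$ with $CLt'\le c/4$. Start from $t=t_*$ and repeat this $\lceil4C/c\rceil$ times, each time replacing $t$ by $t'$. The intervals $(t',t]$ are disjoint and do not depend on the student. For one of them, $C(D_t-D_{t'})\le cD/4$. Hence $D\le C_0H$, and (\ref{elem}) gives the other two bounds after enlarging $C_0$. If $H=0$, then $D=0$ and $B=0$, so the student is the teacher. \qed

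\subsection{Proof of Lemma \ref{small}}
Let $\Delta=u-w_j$ with $|\Delta|\le t\le1$. Only the set $F$ of indices with $(u\cdot x_i)(w_j\cdot x_i)<0$ contributes. For these indices $|w_j\cdot x_i|+|u\cdot x_i|=|\Delta\cdot x_i|$, so the sum is at most $\frac14\sum_{i\in F}(\Delta\cdot x_i)^2$.

An index in $F$ has $|w_j\cdot x_i|\le\sqrt t$ or $|\Delta\cdot x_i|>\sqrt t$. W.h.p. there are at most $\sqrt t\,n$ of the first kind, and $\|X\|\le3\sqrt n$ allows at most $9tn$ of the second. Thus $F$ has at most $bn$ elements, with $b=10\sqrt t$.

A fixed submatrix with $\lfloor bn\rfloor$ rows has norm above $\sqrt d+\sqrt{bn}+\eta\sqrt n/2$ with probability at most $e^{-\eta^2n/8}$. There are at most $(e/b)^{bn}$ such submatrices. A union bound finishes the proof when $t$ is small in terms of $\eta$. \qed

\subsection{Proof of Lemma \ref{regular}}
\emph{The bound on the entries.} Fix $i,j$ and condition on $Xw_j$. Let $I$ be the set of $l\ne i$ with $|w_j\cdot x_l|\le d^{-1/4}$. Let $y$ be the projection of $x_i$ onto the orthogonal complement of $w_j$ and the $x_l$ with $l\in I$. Put
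\[
\Delta=-2(w_j\cdot x_i)\,y/|y|^2 .
\]
Outside an event whose probability is smaller than any power of $d$, the set $I$ has $O(d^{3/4})$ elements, $|y|^2=(1+o(1))d$, and
\[
|\Delta\cdot x_l|\le3(\log d)^2/\sqrt d<d^{-1/4}\quad\text{for all }l\notin I\cup\{i\}.
\]
So w.h.p., for all $i,j$, moving from $w_j$ to $w_j+\Delta$ changes the gate of sample $i$ and of no other sample. By (\ref{cert}) and $\Delta\perp w_j$,
\[
d+s_j\lambda_i|w_j\cdot x_i|=s_j\lambda\cdot\sigma(X(w_j+\Delta))\le d\Big(1+\frac{|\Delta|^2}2\Big)=d+\frac{2d(w_j\cdot x_i)^2}{|y|^2}.
\]
This is the required bound.

\emph{The bound on the length.} Adding (\ref{cert}) at $u$ and $-u$ gives
\begin{equation}\label{even}
\Big|\sum_i\lambda_i|u\cdot x_i|\Big|\le2d|u| .
\end{equation}
We also use the following observation. If $\sum_i|u\cdot y_i|\le b|u|$ for all $u$, then $|\sum_i\epsilon_iy_i|\le b$ for all signs, and averaging over the signs gives $\sum_i|y_i|^2\le b^2$.

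Suppose that the positive or the negative part of $\lambda$ has length at most $C\sqrt d$. Its contribution to (\ref{even}) is at most $Cd|u|$. The observation, with $|x_i|^2\ge d/2$, then bounds the other part by $C'\sqrt d$. So it suffices to bound one part.

In model (N), the bound on the entries does this for the positive part of $s_1\lambda$. In model (L), one of the two sign classes, say $I$, has at most $3d/4$ indices. Let $\Pi$ project onto the orthogonal complement of $\{x_i:i\in I\}$. Applying (\ref{even}) at $\Pi u$ and using the observation gives
\[
\sum_{i\notin I}\lambda_i^2|\Pi x_i|^2\le4d^2 .
\]
For fixed $I$ and $i\notin I$, the variable $|\Pi x_i|^2$ is $\chi^2$ with at least $d/4$ degrees of freedom. For small $b$, it is below $bd$ with probability at most $(Cb)^{d/8}$. A union bound over the at most $n2^n$ choices shows that w.h.p. all these variables exceed $bd$. \qed

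\subsection{Proof of Lemma \ref{tangent}}
\emph{Counting gate patterns.} Write $\pi_i=\pi(x_i)$ and $V=[s_1w_1,\dots,s_kw_k]$. By (\ref{cert}), on $\Opt_n$ the matrix $V$ lies in the span of the matrices $x_i\pi_i^T$.

Fix a sequence of patterns for which this has positive probability, and now regard the $x_i$ as free variables. A matrix with polynomial entries attains its maximal rank almost everywhere. Comparing the ranks with and without $V$ shows that $V$ lies in the span for almost every $(x_i)$. By a linear change of variables, the same holds for $QV$, for each invertible $d\times d$ matrix $Q$. Since $V$ has rank $k$, finitely many matrices $QV$ span $\R^{d\times k}$. So the $x_i\pi_i^T$ span $\R^{d\times k}$ for almost every $(x_i)$.

Let $U\subset\R^k$ be a subspace of codimension $q\ge1$. Multiplying on the right by the projection onto $U^\perp$ shows that at least $qd$ of the $\pi_i$ lie outside $U$. Taking $U=\{0\}$ gives $n\ge kd$. These counts hold with probability at least $p$, and there are finitely many patterns. By the law of large numbers,
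\[
n\,\PP(\pi(x)\notin U)\ge qd-o(d).
\]
Also $\PP(\pi(x)\notin U)\ge c$ for every proper subspace $U$. Hence there are constants $b,\tau_0>0$ such that w.h.p. the set $I=\{i\le n_1:\tau(x_i)\ge\tau_0\}$ contains at least $(q+b)d$ indices with $\pi_i\notin U$, for every $U$ of codimension $q\ge1$.

\emph{Induction on the rank.} Condition on $I$ and on the patterns. The $x_i$ with $i\in I$ are independent, and their densities are at most $C$ times the Gaussian density. The seminorm
\[
F(B)=\frac1d\sum_{i\in I}|x_i^TB\pi_i|
\]
satisfies $F(B)\le C_1|B|$ w.h.p. We show by induction on $q$ that w.h.p. $F(B)\ge c_q|B|$ for all $B$ of rank at most $q$. The case $q=0$ is trivial.

Let $|B|=1$. If the $q$th singular value of $B$ is at most a small constant $\varrho$, removing it gives $F(B)\ge c_{q-1}(1-\varrho)-C_1\varrho\ge c_{q-1}/2$.

Otherwise $\ker B$ has dimension $k-q$. There are finitely many patterns, so those within a small enough constant distance of $\ker B$ span a space of dimension at most $k-q$. Hence at least $m=\lceil(q+b)d\rceil$ indices in $I$ have $|B\pi_i|\ge c\varrho$. For these indices the density of $x_i^TB\pi_i$ is at most $C/\varrho$. The formula for the volume of an $l_1$ ball gives
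\[
\PP(F(B)\le2C_1\delta)\le\frac{(C\delta d/\varrho)^m}{m!}\le(C'\delta/\varrho)^m .
\]
The matrices under consideration have a $\delta$-net, within that same set, of size at most $(C/\delta)^{q(d+k+1)}$ \cite[Lemma 3.1]{CP}. For a small constant $\delta$, a union bound gives $F>2C_1\delta$ on the net, and hence $F\ge C_1\delta$ on the whole set. The case $q=k$ proves the lemma. \qed

\end{document}
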